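# Averaging Doubles the Order of the Leaf Model: Sharp Rates for Adaptive Oblique Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertical regression method cuts the feature space into cells and fits a small model on each. Hang, Chen and Suykens (2019) proposed to average such predictors over data-driven random partitions, but their learning rate for the forest is the same as for one tree. We determine what the averaging gains. Cells are cut recursively by randomly oriented hyperplanes through the median or centroid of a fixed, sufficiently large number of sample points. Leaves are fitted by least squares with polynomials of degree $r$, possibly with an additional kernel term. Under smoothness conditions on the design, and away from the boundary of its support, one tree attains the minimax rate $n^{-2s/(2s+d)}$ for Hölder smoothness $s$ exactly when $s\le r+1$. The plain average of trees attains it exactly when $s\le 2r+2$. There are no logarithmic factors, and the number of trees needed is determined up to constants. The proof shows that the law of a data-driven cell is differentiable under translations, so that the normal equations of the leaves cancel $r+1$ further orders of bias.

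## 1. Introduction

Large regression problems are usually made tractable by dividing them. Horizontal methods divide the sample at random. Vertical methods divide the feature space and train one predictor per cell (Meister and Steinwart, 2016; Park and Apley, 2018). They are easy to parallelize, but each local fit ignores the data just outside its cell, and the predictor jumps across cell boundaries.

Hang, Chen and Suykens (2019) proposed to repair this by averaging over random partitions. Their two-stage best-scored random forest (TBRF) lets randomly drawn sample points vote on which cell to split. Its oblique version cuts that cell through the centroid of its votes, in a random direction. The leaves carry constants, linear functions or kernel machines. The authors attribute the accuracy of TBRF to the smoothing effect of the ensemble. Their theory, however, covers axis-parallel cuts with constant leaves, and it gives the forest the same suboptimal exponent as one tree. It leaves open how much the ensemble gains, and how the gain depends on the leaf model.

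Existing answers are partial. With constant leaves, averaging can raise the order of the bias from one to two (Arlot and Genuer, 2014). This gives minimax rates up to smoothness two for Mondrian forests (Mourtada et al., 2020) and other random tessellation forests (O'Reilly and Tran, 2024). Those partitions ignore the data and are exactly stationary. Cattaneo et al. (2023) reach higher smoothness by combining Mondrian forests with signed weights. Zhang et al. (2024) obtain minimax rates for balanced axis-parallel partitions with leaves of degree $r$, but only up to smoothness $r+1$, the order of the leaf model itself. Randomizing the split direction does not by itself give optimal rates (Bettinger et al., 2026). For random projection trees (Dasgupta and Freund, 2008), the bound of Kpotufe (2009) concerns Lipschitz functions, with $O(d\log d)$ in place of the intrinsic dimension $d$.

We show that averaging doubles the order of the leaf model for a parallel version of the adaptive oblique partition of TBRF.

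*(i)* With leaves of degree $r$, the forest is minimax optimal for every smoothness $s\le 2r+2$. Linear leaves therefore reach smoothness four, with no debiasing step. To our knowledge, this range is new for $r\ge1$ even for Mondrian forests, which we also cover.

*(ii)* The result is sharp. A single tree saturates at $r+1$ and the forest at $2r+2$. In between, order $n^{2(s-r-1)/(2s+d)}$ trees are necessary and sufficient.

*(iii)* Stationarity is not needed. We replace it by differentiability of the law of the cells under translations. We also show that balanced cuts in random directions rarely produce thin cells, although the algorithm never examines the shape of a cell.

Section 2 describes the algorithm and Section 3 states the main results. Section 4 contains the error analysis, and Section 5 draws consequences for the design of forests. All proofs are in Section 6, and Section 7 concludes.

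## 2. Establishment of the Main Algorithm

### 2.1 Notations

Let $\mathrm P$ be a distribution on $\mathbb R^d\times[-M,M]$, with marginal $\mathrm P_X$ and Bayes function $f^*(x)=\mathbb E(Y\mid X=x)$. We split $2n$ independent observations into a fitting sample $(X_i,Y_i)_{i\le n}$ and a pool of $n$ inputs. The pool is used only to build partitions.

Fix an integer $r\ge0$ and put
$$m=r+1.$$
Let $\mathcal P_r$ be the polynomials of degree at most $r$. We write $|A|$ for the volume of $A$, $\operatorname{avg}_A$ for the Lebesgue average over $A$, and $B(x,\rho)$ for a closed ball.

For $s>0$, the norm $\|F\|_{C^s}$ is the maximum of the supremum norms of the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$.

### 2.2 Adaptive Oblique Random Partition

The partition has three parameters: the number $N$ of votes per round, a quota $t$, and an optional jitter $\sigma_0\ge0$. Put $L=\lceil\log^2N\rceil$ and suppose $NL\le n$.

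Draw $NL$ points from the pool in random order, without replacement, and add independent $\mathcal N(0,\sigma_0^2I)$ noise to each. These points are the *votes*. Start with the single active cell $\mathbb R^d$. In each of $L$ rounds, take the next $N$ votes and treat every active cell as follows.

1. If it contains fewer than $t$ of these votes, *freeze* it. It is never cut again.
2. Otherwise, let $z_1,\dots,z_t$ be the first $t$ votes in it, and draw $W$ uniformly from $[-1,1]^d$. Cut the cell by the hyperplane $W\cdot y=b$, where $b$ is either the median of the $W\cdot z_l$ (*median rule*, $t$ odd) or their mean (*centroid rule*). Both children are active.

The frozen cells and the cells still active at the end are the leaves. We denote by $A(x)$ the leaf containing $x$.

The votes, the law of $W$ and the centroid rule come from Section 6.1.1 of Hang et al. (2019). Their rule cuts only the cell with the most votes, through the centroid of all its votes. Here every cell that meets the quota is cut, using exactly $t$ votes.

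### 2.3 Value Assignment

To each convex cell $A$, associate measurably a separable reproducing kernel Hilbert space $H_A$ on $A$. We require its kernel to satisfy
$$k_A(y,y)\le\kappa_0,\qquad k_{A+u}(y+u,y'+u)=k_A(y,y')$$
for a constant $\kappa_0$.

On a leaf $A$ containing $n_A$ fitting points, minimize
$$\frac1{n_A}\sum_{X_i\in A}\big(Y_i-P(X_i)-v(X_i)\big)^2+\|v\|_{H_A}^2,\qquad P\in\mathcal P_r,\ v\in H_A .$$
The tree predicts $P+v$, clipped to $[-2M,2M]$. Ties are broken measurably using only the data in the leaf, and empty leaves predict zero.

The choice $H_A=\{0\}$ gives ordinary polynomial least squares. Other choices are listed in Section 5.1.

### 2.4 Ensemble Forest

Write $f_Z$ for the tree, where $Z$ collects its random choices. With independent copies $Z_1,\dots,Z_T$, all applied to the same data, the forest is
$$\bar f_T=\frac1T\sum_{i=1}^Tf_{Z_i}.$$

## 3. Main Results and Statements

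### 3.1 Fundamental Assumptions

Let $U$ be an open ball and $\mathcal X_0\subset U$ a closed ball of positive radius.

**Assumption A.** We have $\|f^*\|_{C^s(U)}\le1$. On $U$, the marginal $\mathrm P_X$ has a density $p$ bounded above and away from zero. If $m<s\le2m$, then also $p\in C^{s-m}(U)$.

The votes of one tree are independent, with law $Q=\mathrm P_X*\mathcal N(0,\sigma_0^2I)$.

**Assumption B.** The law $Q$ has a positive, $m+1$ times continuously differentiable density $g$ on $\mathbb R^d$. The function
$$\Xi(z)=\max_{|\alpha|\le m}\ \sup_{|u|\le1}\frac{|\partial^\alpha g(z+u)|}{g(z)}$$
satisfies $\sup_z(1+|z|)^{d+1}\Xi(z)^kg(z)<\infty$ for every $k$. If the centroid rule is used, $g$ is also log-concave.

For the median rule, Assumption B holds with $\sigma_0=0$ for finite mixtures of nondegenerate Gaussians. It holds with any fixed $\sigma_0>0$ for *every* compactly supported $\mathrm P_X$. In both cases $g$ has Gaussian tails and $\Xi(z)\le Ce^{C|z|}$. The centroid rule covers Gaussian designs and, with jitter, uniform designs on convex bodies.

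Throughout, $t\ge t_0(r,d)$ is fixed, where $t_0$ is given by the proof. Constants $c,C,N_0$ may depend on $d,r,s,t,M,\kappa_0,U,\mathcal X_0,p,g$. They do not depend on $n,N,T$, on $x\in\mathcal X_0$, or on the conditional law of $Y$. We call $N$ *admissible* if $N\ge N_0$ and $NL\le n$.

### 3.2 Risk Bounds for Trees and Forests

**Theorem 1.** Let Assumptions A and B hold with $0<s\le2m$. For every admissible $N$ and every $T\ge1$,
$$\sup_{x\in\mathcal X_0}\mathbb E\big(\bar f_T(x)-f^*(x)\big)^2\le C\Big(N^{-2s/d}+\frac{N^{-2\min(s,m)/d}}{T}+\frac Nn\Big).$$

Define
$$\mathcal E_s(n,N,T)=\sup\ \mathbb E\int_{\mathcal X_0}(\bar f_T-f^*)^2\,d\mathrm P_X,$$
where the supremum is over all $\mathrm P$ that have the given marginal and satisfy Assumption A.

**Theorem 2.** Let Assumptions A and B hold with any $s>0$. For every admissible $N$ and every $T\ge1$,
$$\mathcal E_s(n,N,T)\ge c\Big(N^{-4m/d}+\frac{N^{-2m/d}}T+\frac Nn\Big).$$

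### 3.3 Learning Rates

The minimax rate for this problem is $n^{-2s/(2s+d)}$ (Stone, 1982).

**Corollary 3.** Under Assumptions A and B, the following statements hold for admissible $N$.

1. If $s\le2m$, the forest attains the minimax rate with $N\asymp n^{d/(2s+d)}$ and $T\ge n^{2(s-m)_+/(2s+d)}$. This order of $T$ is necessary.
2. For every $s$ and $N$, a single tree has $\mathcal E_s\ge cn^{-2m/(2m+d)}$, and a forest of any size has $\mathcal E_s\ge cn^{-4m/(4m+d)}$.
3. Take $T=n$. Among the admissible powers of two, choose the $N$ whose forest has the least squared error on the points of an independent validation sample of size $n$ that fall in $\mathcal X_0$. This forest attains the minimax rate in $L_2(\mathcal X_0,\mathrm P_X)$ for every $s\le2m$.

The same doubling holds for stationary partitions.

**Theorem 4.** Consider a random partition of $\mathbb R^d$ into bounded convex cells with nonempty interior, whose law is translation invariant. Suppose that $\mathbb E(\operatorname{diam}A(0))^{4m}$ and $\mathbb E|A(0)|^{-1}$ are finite. Build the trees on independent copies of this partition, scaled by $h\in(0,1]$. Under Assumption A with $s\le 2m$,
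$$\sup_{x\in\mathcal X_0}\mathbb E\big(\bar f_T(x)-f^*(x)\big)^2\le C\Big(h^{2s}+\frac{h^{2\min(s,m)}}T+\frac1{nh^d}\Big),$$
where $C$ also depends on the two moments.

This covers randomly shifted grids. It also covers the Mondrian process, for which $A(0)$ has independent $\mathrm{Gamma}(2,1)$ side lengths (Mourtada et al., 2020).

### 3.4 Comments and Discussions

That averaging projections over shifts can double their order is an old idea. It appears in averaged shifted histograms (Scott, 1985), in cycle spinning of wavelets (Coifman and Donoho, 1995), and in double smoothing of univariate local linear fits (He and Huang, 2009). In these methods the user translates a fixed window or grid. For Mondrian partitions with constant leaves, Theorem 4 recovers the interior rate and the number of trees found by Mourtada et al. (2020).

The partition in Theorem 1 has no such symmetry. Its cells have sizes that follow the design, and their law has no known closed form. To our knowledge, Theorem 1 is the first minimax result for random projection forests at a smoothness that their trees cannot exploit.

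The results have three limitations. First, they concern the interior of the support and require the stated smoothness of the design. Second, the cuts use the inputs but not the responses. Third, the quota $t_0$ does not depend on $n$, but the value given by the proof grows very quickly with $d$.

## 4. Error Analysis

Put $h=N^{-1/d}$ and $\delta=1/L$. Call a leaf *regular* if it is frozen and has diameter at most $\delta$. For $x\in\mathcal X_0$, let $\chi$ be the indicator that $A(x)$ is regular.

For a convex cell $A\subset U$, let $S_Af^*=P+v$ be the population fit, which minimizes
$$\frac1{\mathrm P_X(A)}\int_A(f^*-P-v)^2\,d\mathrm P_X+\|v\|_{H_A}^2 .$$
Its residual is $e(A,y)=S_Af^*(y)-f^*(y)$. We decompose the error of a tree as
$$f_Z(x)-f^*(x)=e_x+\Delta_x,\qquad e_x:=\chi\,e(A(x),x).\tag{1}$$

Below, $\delta_0\le 1$ is a sufficiently small constant with $B(x,2\delta_0)\subset U$ for all $x\in\mathcal X_0$. We take $N_0$ so large that $\delta<\delta_0$. All convex sets have nonempty interior.

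### 4.1 Bounding the Approximation Error Term

The leaves have diameter of order $h$ and volume of order $h^d$.

**Proposition 5.** With $q=4m+2d+1$,
$$\mathbb E\big[\chi(\operatorname{diam}A(x))^q\big]\le Ch^q,\qquad \mathbb E\big[\chi|A(x)|^{-2}\big]\le CN^2,\qquad \mathbb P(\chi=0)\le Ch^{4m+2}.$$

The residual of one leaf is small, and it varies smoothly when the leaf is translated.

**Lemma 6.** Let $A\ni x$ be convex, with $\operatorname{diam}A\le\delta_0$.

1. For $|u|\le\delta_0$, the residual $e(A+u,\cdot)$ is orthogonal to $\mathcal P_r$ in $L_2(A+u,\mathrm P_X)$.
2. We have $\sup_{y\in A}|e(A,y)|\le C(\operatorname{diam}A)^{\min(s,m)}$.
3. If $m<s\le2m$ and $y\in A$, then $u\mapsto e(A+u,y+u)$ has $C^{s-m}(B(0,\delta_0))$ norm at most $C(\operatorname{diam}A)^m$.

The next lemma is the source of the doubling. It applies to any law of cells that has a smooth density with respect to a translation invariant measure.

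**Lemma 7.** Let $m<s\le2m$ and $0<\delta\le\delta_0$. Let $(\Omega,\lambda)$ be a $\sigma$-finite measure space with a measurable, measure-preserving action $\omega\mapsto\omega+u$ of $\mathbb R^d$. Let $A_\omega$ be a measurable family of convex sets of diameter at most $\delta$, with $A_{\omega+u}=A_\omega+u$. If $w\ge0$ is integrable on $\{\omega:x\in A_\omega\}$, then
$$\Big|\int_{x\in A_\omega}e(A_\omega,x)\,w(\omega)\,d\lambda\Big|\le C\int_{x\in A_\omega}(\operatorname{diam}A_\omega)^s\,\|w(\omega+\cdot)\|_{C^m(B(0,\delta))}\,d\lambda .$$

We apply it with $\omega$ equal to the full history of the cuts that lead to a leaf.

**Proposition 8.** For $s\le2m$,
$$\mathbb Ee_x^2\le Ch^{2\min(s,m)},\qquad|\mathbb Ee_x|\le Ch^s .$$

### 4.2 Bounding the Sample Error Term

**Lemma 9.** Suppose $\chi=1$. Conditionally on the partition, the second moment of $\Delta_x$ is at most $C/(n|A(x)|)$. Consequently,
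$$\mathbb E\Delta_x^2\le C\big(N/n+h^{4m+2}\big).$$

## 5. Architecture Analysis

### 5.1 Choice of the Leaf Model

Corollary 3 gives the following exact ranges of minimax optimality.

| Leaf model | One tree | Forest |
|---|---|---|
| Constant | $s\le1$ | $s\le2$ |
| Linear least squares | $s\le2$ | $s\le4$ |
| Polynomial of degree $r$ plus a Gaussian kernel term with fixed ridge parameter | $s\le r+1$ | $s\le2r+2$ |
| Thin-plate smoothing spline of order $m>d/2$ | $s\le m$ | $s\le2m$ |

In the last row, the penalty on a bounded cell is $(\operatorname{diam}A)^{2m-d}\int|D^mv|^2$, and $H_A=\{0\}$ on unbounded cells. To fit this into Section 2.3, take $v$ orthogonal to $\mathcal P_r$ on the ball of radius $\operatorname{diam}A$ around the centroid of $A$. The Poincaré and Sobolev inequalities then bound $k_A$ uniformly.

A global smoothing spline has interior bias of order $2m$. Fitting it separately on cells comparable to its bandwidth halves this order, and averaging over partitions restores it.

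### 5.2 Choice of the Object to Be Scored

The forest needs coarser partitions than its trees would choose. Let $s>m$. By Theorem 2, a single tree reaches its best rate $n^{-2m/(2m+d)}$ only if $N\gtrsim n^{d/(2m+d)}$. For such $N$, the term $N/n$ holds the forest to that same rate, however large $T$ is.

Tuning the resolution for one tree therefore forfeits the gain in the exponent. Scoring whole forests, as in Corollary 3, keeps it.

## 6. Proof

### 6.1 Proof of Proposition 5

Fix $x\in\mathcal X_0$. Define a Markov chain $A_0=\mathbb R^d\supset A_1\supset\cdots$ as follows. Draw $z_{j1},\dots,z_{jt}$ independently from $Q(\cdot\mid A_j)$, cut $A_j$ as in Section 2.2, and keep the side containing $x$.

Let $\mathsf H_j$ be the hyperplane and $\theta_j$ its unit normal. Let $\xi_j$ be the smaller of the fractions of $Q(A_j)$ on its two sides. Put
$$a_j=Q(A_j),\qquad K_j=\overline{A_j}\cap B(x,1),\qquad R_j=\operatorname{diam}K_j .$$
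If $R_j<1$, then $\operatorname{diam}A_j=R_j$.

Let $\pi(a)=\mathbb P(\mathrm{Bin}(N,a)\ge t)$. Given the number of votes in a cell $A$, their locations are independent with law $Q(\cdot\mid A)$. Hence $A(x)$ is obtained by freezing this chain with probability $1-\pi(a_j)$ at each step $j<L$, and stopping at step $L$ otherwise.

We have $\pi'(a)=N\binom{N-1}{t-1}a^{t-1}(1-a)^{N-t}$. For $N\ge2(t+m)$ and $1\le k\le m$, this and the binomial formula give
$$\pi(a)\le(Na)^t,\qquad1-\pi(a)\le Ce^{-Na/4},\qquad a^k|\pi^{(k)}(a)|\le CNa\,e^{-Na/4}.\tag{2}$$

Write $\operatorname{wd}_\theta K$ for the width of $K$ in direction $\theta$. Projecting a diameter of $K_j$ onto $\theta_j$ gives
$$\mathbb P(\operatorname{wd}_{\theta_j}K_j\le\sigma R_j\mid\text{past})\le C\sigma .\tag{3}$$

For $\varepsilon\in(0,1/(3d)]$, let $\psi(z)=\min(z,1/z)^\varepsilon$.

**Lemma 10.** The following statements hold uniformly in $j$, and for any convex starting cell containing $x$.

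(a) For $k\ge0$, we have $c|K_j|\le a_j\le\int_{A_j}\Xi^kg\le C_k|K_j|$. A slab $S$ with normal $\theta$ and thickness $b$ satisfies $Q(S\mid A_j)\le Cb/\operatorname{wd}_\theta K_j$.

(b) $\mathbb E[\xi_j^{-t/2}\mid\text{past}]\le C$.

(c) There are $j_0$ and $\kappa<1$ with $\mathbb E[(R_{j+j_0}/R_j)^{1/4}\mid\text{past}]\le\kappa$. In particular, every positive moment of $R_j$ decays geometrically.

(d) $\mathbb E[(R_j/\operatorname{dist}(x,\mathsf H_j))^{1/4}\mid\text{past}]\le C$.

(e) For fixed $\varepsilon$, each moment of $\sum_j\psi(Na_j)$ is bounded uniformly in $N$.

*Proof.* (a) The first inequality holds because $g$ is bounded below near $x$, and the second because $\Xi\ge1$. By Assumption B,
$$\Xi^kg\le C_k\sum_{i\ge0}2^{-i(d+1)}\mathbf 1_{B(x,2^i)}.$$
The homothety with center $x$ and ratio $2^{-i}$ maps $A_j\cap B(x,2^i)$ into $K_j$. This set therefore has volume at most $2^{id}|K_j|$, which gives the third inequality.

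The same homothety maps $S$ to a parallel slab of no greater thickness. Each section of $K_j$ orthogonal to $\theta$ has area at most $d|K_j|/\operatorname{wd}_\theta K_j$, as one sees by joining it to the two extreme points in direction $\theta$. Summing over $i$ gives the slab bound.

(b) Condition on $\theta_j$, and let $F$ be the distribution function of $\theta_j\cdot z_{j1}$. Under the median rule, both fractions have the law $\mathrm{Beta}(\frac{t+1}2,\frac{t+1}2)$, and the claim follows.

Under the centroid rule, $F$ and $1-F$ are log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). By Jensen's inequality, each fraction is at least a geometric mean of $t$ independent uniform variables. The moment of order $-t/2$ of that mean is $2^t$.

(c) The middle third of $K_j$ in direction $\theta_j$ contains a copy of $K_j$ scaled by $1/3$. By (a), all $t$ points fall in it with probability at least $c$. In that case
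$$\operatorname{wd}_{\theta_j}K_{j+1}\le\tfrac23\operatorname{wd}_{\theta_j}K_j .$$
If also $|\theta_j-\mathbf e|\le\zeta$ for a coordinate vector $\mathbf e$, then
$$\operatorname{wd}_{\mathbf e}K_{j+1}\le\tfrac23\operatorname{wd}_{\mathbf e}K_j+2\zeta R_j .$$
Choose $k$ and $\zeta$ with $(2/3)^k+6\zeta\le1/(2\sqrt d)$. With probability bounded below, the next $j_0=dk$ cuts consist of $k$ such cuts for each coordinate. They halve the diameter. Since $R_j$ never increases, (c) follows.

(d) By (3), we have $\operatorname{wd}_{\theta_j}K_j\ge\sqrt\zeta R_j$ except with probability $C\sqrt\zeta$. Suppose that $\operatorname{dist}(x,\mathsf H_j)\le\zeta R_j$. Under the median rule, one of the $t$ points then lies in a given slab of thickness $2\zeta R_j$. Under the centroid rule, the first point lies in a slab of thickness $2t\zeta R_j$ determined by the others. By (a), the total probability is at most $C\sqrt\zeta$. Integrating this tail gives (d).

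(e) By (b), each step multiplies $a_j$ by at most $1-c$ with conditional probability at least $1/2$. So the number of $j$ with $Na_j\in(2^i,2^{i+1}]$ has a geometric tail, uniformly in $i\in\mathbb Z$. On that range $\psi\le C2^{-\varepsilon|i|}$. Sum over $i$ using Minkowski's inequality. ∎

For a convex body $K$, let $\rho_k(K)$ be the largest radius of a $k$-dimensional disc in $K$, and put $\tau_k=\rho_k/\rho_1$. Note that $\rho_1=\frac12\operatorname{diam}K$.

By John's theorem, $K$ lies between an ellipsoid and its concentric dilate by $d$. So $\rho_k$ lies between the $k$th largest semi-axis and $d$ times that semi-axis. We use three consequences.

- **(J1)** $|K|\asymp\rho_1\cdots\rho_d$. Since each $\rho_k$ is monotone, $K'\subset K$ implies $\rho_k(K')\ge c\rho_k(K)|K'|/|K|$.
- **(J2)** $K$ lies within distance $d\rho_{k+1}$ of some $k$-dimensional affine subspace.
- **(J3)** For every $k$-dimensional affine subspace, some point of $K$ is at distance at least $\rho_{k+1}$ from it. Indeed, a $(k+1)$-disc has a diameter orthogonal to that subspace.

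**Lemma 11.** Let $q'\ge1$ and $k\le d$, and let $t$ be sufficiently large in terms of $q'$ and $k$. Start the chain from a cell with $\tau_d(K_0)\ge c_0>0$. Then, for all $j\ge0$ and $u\ge1$,
$$\mathbb P\Big(\min_{i\le j}\tau_k(K_i)<1/u\Big)\le C(1+j)^Cu^{-q'},$$
where $C$ may also depend on $q'$ and $c_0$.

*Proof.* We use induction on $k$, for all $q'$ at once. The case $k=1$ is trivial. For the step from $k$ to $k+1$, we may assume that $u$ is large and $j\le u^{1/8}$, since otherwise the bound holds by enlarging $C$. Put
$$\nu=\lceil4q'\rceil,\qquad\gamma=\frac1{8(\nu+1)},\qquad\eta=u^{-\gamma},\qquad\sigma=u^{-1/4}.$$
Call cut $i$ *good* if $\operatorname{wd}_{\theta_i}K_i\ge\sigma\rho_1(K_i)$. Consider three events:

- $\tau_k(K_i)\ge\eta$ for all $i\le j$;
- $|K_{i+1}|\ge\eta|K_i|$ for all $i<j$;
- at most $\nu$ of the first $j$ cuts are not good.

The first fails with probability at most $C(1+j)^Cu^{-q'}$, by induction with exponent $q'/\gamma$. The second fails with probability at most $Cj\eta^{t/2}$, by Lemma 10(a) and (b). The third fails with probability at most $(Cj\sigma)^{\nu+1}$, by (3). For $t\ge2q'/\gamma$, all three bounds have the required form. It remains to show that these events force $\tau_{k+1}(K_l)\ge1/u$ for every $l\le j$.

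Suppose not, and let $l_0<l$ be the last index before $l$ with $\tau_{k+1}(K_{l_0})\ge\sigma^2$. It exists because $u$ is large.

*The long directions barely rotate.* For $l_0<i\le l$, let $F_i$ be the direction space of the affine subspace in (J2). Let $E_i$ be the direction space of a largest $k$-disc $D_i\subset K_i$. Write $\Pi_E$ for the orthogonal projection onto $E$.

For $i<l$, both $D_i$ and $D_{i+1}$ lie in $K_i$. By (J1), both have radius at least $c\eta^2\rho_1(K_i)$. Since $\tau_{k+1}(K_i)<\sigma^2$, (J2) gives
$$\|\Pi_{E_i}-\Pi_{F_i}\|+\|\Pi_{E_{i+1}}-\Pi_{F_i}\|\le C\sigma^2/\eta^2 .$$
Hence, for $l_0<i<i'\le l$,
$$\|\Pi_{E_{i'}}-\Pi_{F_i}\|\le Cj\sigma^2/\eta^2\le\sigma/8 .$$
If cut $i$ is good, then $\sigma\le2|\Pi_{F_i}\theta_i|+2d\sigma^2$ by (J2). Therefore
$$|\Pi_{E_{i'}}\theta_i|\ge\sigma/4 .\tag{4}$$

*A whole run of good cuts loses only one factor $c\eta$.* Suppose that cuts $i,\dots,i'-1$ are good, where $l_0<i<i'\le l$. Let $z$ and $\rho$ be the center and radius of $D_{i'}$, and put $E=E_{i'}$.

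Each half-space retained in this run contains $D_{i'}$. If its normal is $\theta$, its boundary is thus at distance at least $\rho|\Pi_E\theta|$ from $z$. By (4), it contains every $y$ with
$$|\Pi_E(y-z)|\le\rho/2,\qquad|\Pi_{E^\perp}(y-z)|\le\sigma\rho/8 .\tag{5}$$

By (J3), some $y_0\in K_i$ is at distance at least $\rho_{k+1}(K_i)$ from $z+E$. On the segment $[z,y_0]$, take the point $y$ at distance $\rho\,\tau_{k+1}(K_i)/4$ from $z+E$. It lies at most a fraction $\rho/(4\rho_1(K_i))$ of the way along the segment, so $|y-z|\le\rho/2$. Since $\tau_{k+1}(K_i)<\sigma^2$, it satisfies (5).

Thus $y\in K_{i'}$. The convex hull of $D_{i'}$ and $y$ contains a $(k+1)$-disc of radius $c\rho\,\tau_{k+1}(K_i)$. As $\rho\ge\eta\rho_1(K_{i'})$, we obtain
$$\tau_{k+1}(K_{i'})\ge c\eta\,\tau_{k+1}(K_i).$$

By (J1), any single cut also loses at most a factor $c\eta$. The passage from $l_0$ to $l$ consists of cut $l_0$, at most $\nu$ cuts that are not good, and at most $\nu+1$ runs. Therefore
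$$\tau_{k+1}(K_l)\ge(c\eta)^{2\nu+2}\sigma^2=c^{2\nu+2}u^{-3/4}>1/u,$$
which is a contradiction. ∎

The factor $(1+j)^C$ would cost a power of $\log N$. We remove it by a standard drift argument (Meyn and Tweedie, 1993). From now on, $t_0\ge6$ is large enough for Lemma 11 with $k=d$ and $q'=3q+1$.

**Lemma 12.** If $\varepsilon$ is small enough, then $\sum_{j\ge0}\mathbb E[\tau_d(K_j)^{-q}\psi(Na_j)]\le C$.

*Proof.* Put $V_j=(R_j/\operatorname{dist}(x,\partial K_j))^{1/4}\ge1$. Then
$$V_{j+j_0}\le V_j\Big(\frac{R_{j+j_0}}{R_j}\Big)^{1/4}+\sum_{i=j}^{j+j_0-1}\Big(\frac{R_i}{\operatorname{dist}(x,\mathsf H_i)}\Big)^{1/4}.$$
By Lemma 10(c) and (d),
$$\mathbb E[V_{j+j_0}\mid\text{past}]\le\kappa V_j+C .$$
The right side is at most $\frac{1+\kappa}2V_j$ when $V_j$ exceeds a constant $V_*\ge2$.

Call $j$ a *return time* if it is a multiple of $j_0$ and $V_j\le V_*$. Time zero is a return time. By iterating the drift inequality, the waiting time $J$ from one return time to the next satisfies $\mathbb P(J>i\mid\text{past})\le Ce^{-ci}$.

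At a return time $j$ we have $\tau_d(K_j)\ge V_*^{-4}$. Condition on the past at that time. Lemma 11 gives
$$\mathbb E\,\tau_d(K_{j+i})^{-3q}\le C(1+i)^C .$$
Lemma 10(b) and Jensen's inequality give $\mathbb E(a_j/a_{j+i})^{3\varepsilon}\le C^{3\varepsilon i}$, with $C$ independent of $\varepsilon$. Also, $\psi(Na_{j+i})\le\psi(Na_j)(a_j/a_{j+i})^\varepsilon$.

By Hölder's inequality, still conditionally,
$$\mathbb E\sum_{i<J}\tau_d(K_{j+i})^{-q}\psi(Na_{j+i})\le C\psi(Na_j)\sum_{i\ge0}e^{-ci/3}(1+i)^CC^{\varepsilon i}.$$
The series converges for small $\varepsilon$. Sum over the return times and apply Lemma 10(e). ∎

*Proof of Proposition 5.* By Lemma 10(a), we have $R_j\le Ca_j^{1/d}/\tau_d(K_j)$. Hence, for $1\le k\le q$ and any fixed $c>0$,
$$R_j^ke^{-cNa_j}\le Ch^k\tau_d(K_j)^{-k}\psi(Na_j).\tag{6}$$
By (2) and Lemma 12,
$$\sum_j\mathbb E\big[(1-\pi(a_j))R_j^q\big]\le Ch^q .$$
This proves the first assertion.

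It also shows that $A(x)$ is frozen but not regular with probability at most $C(Lh)^q$. By Lemma 10(a) and (c), the probability that $A(x)$ is not frozen is at most $N\,\mathbb Ea_{L-1}\le CNe^{-cL}$. Since $q\ge4m+3$, the third assertion follows.

For the second assertion, Lemma 10(a) gives
$$\mathbb E\big[\chi|A(x)|^{-2}\big]\le C+C\sum_j\mathbb E\big[\pi(a_j)(1-\pi(a_{j+1}))a_{j+1}^{-2}\big].$$
Put $z=Na_j$. By (2) and $a_{j+1}\ge\xi_ja_j$, the integrand is at most
$$CN^2\xi_j^{-3}\min(1,z^3)\min(z^{-2},z^{-3})\le CN^2\xi_j^{-3}\psi(z).$$
Lemma 10(b) and (e) finish the proof. ∎

### 6.2 Proofs of the Remaining Results of Section 4

*Proof of Lemma 6.* Part 1 is the normal equation for the unpenalized polynomial.

Let $\phi_0$ be a basis of $\mathcal P_r$ that is orthonormal for $\operatorname{avg}_A$. By John's theorem and equivalence of norms on $\mathcal P_r$, it is bounded on $A$ by a constant depending only on $d$ and $r$. Put
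$$\phi(y)=(\phi_0(y),k_A(y,\cdot))\in\mathbb R^{\dim\mathcal P_r}\oplus H_A,$$
and let $\Lambda$ be the projection onto $H_A$. Define
$$G(u)=\operatorname{avg}_{y\in A}\big(\phi(y)\otimes\phi(y)+\Lambda\big)p(y+u).$$
Since $\operatorname{avg}_Av^2\le\kappa_0\|v\|_{H_A}^2$ and $p$ is bounded above and below, we have $cI\preceq G(u)\preceq CI$.

The population fit is linear and reproduces $\mathcal P_r$. Let $F_u(y)$ be $f^*(y+u)$ minus any polynomial in $y$ of degree at most $r$. By translation equivariance of the kernel,
$$e(A+u,y+u)=\Big\langle\phi(y),\,G(u)^{-1}\operatorname{avg}_{y'\in A}\phi(y')F_u(y')p(y'+u)\Big\rangle-F_u(y).\tag{7}$$
Subtracting the Taylor polynomial at $x$ of degree $\lceil\min(s,m)\rceil-1$ proves part 2.

For part 3, subtract the Taylor polynomial of degree $r$ at $x+u$. Then
$$F_u(y)=\sum_{|\alpha|=m}\frac m{\alpha!}(y-x)^\alpha\int_0^1(1-\zeta)^{r}\,\partial^\alpha f^*\big(x+u+\zeta(y-x)\big)\,d\zeta .$$
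As a function of $u$, this has $C^{s-m}$ norm at most $C(\operatorname{diam}A)^m$. The functions $p(y'+\cdot)$ and $G$ have bounded $C^{s-m}$ norms, and hence so does $G^{-1}$. Part 3 follows from (7) and the product rule. ∎

*Proof of Lemma 7.* For $y\in A_\omega$ and $|u|\le\delta$, put
$$\Phi_{\omega,y}(u)=w(\omega+u)\,p(y+u)\,e(A_\omega+u,y+u).$$
We first prove an identity of mass-transport type:
$$p(x)\int_{x\in A_\omega}e(A_\omega,x)w(\omega)\,d\lambda=\int_{x\in A_\omega}\operatorname{avg}_{y\in A_\omega}\Phi_{\omega,y}(x-y)\,d\lambda .\tag{8}$$
With $u=x-y$, the right side is
$$p(x)\iint\mathbf 1\{x\in A_\omega,\ x\in A_\omega+u\}\,\frac{w(\omega+u)\,e(A_\omega+u,x)}{|A_\omega|}\,d\lambda\,du .$$
Substitute $\omega'=\omega+u$. The indicator becomes $\mathbf 1\{x+u\in A_{\omega'},\ x\in A_{\omega'}\}$, and integration over $u$ cancels the volume. This gives (8). The same calculation with absolute values justifies Fubini's theorem.

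Now fix $\omega$ with $x\in A_\omega$. By Lemma 6(1), for every $|u|\le\delta$ and $|\alpha|\le r$,
$$\int_{A_\omega}\Phi_{\omega,y}(u)(x-y)^\alpha\,dy=0 .\tag{9}$$
Put $\beta=s-m$. By Lemma 6(3),
$$\|\Phi_{\omega,y}\|_{C^\beta(B(0,\delta))}\le C(\operatorname{diam}A_\omega)^m\|w(\omega+\cdot)\|_{C^m(B(0,\delta))}.$$

Expand $\Phi_{\omega,y}$ at zero to degree $\lceil\beta\rceil-1$, and evaluate the expansion at $x-y$. This degree is at most $r$, because $s\le2m$. Applying $\partial_u^\alpha$ to (9) at $u=0$ shows that every term $\partial^\alpha\Phi_{\omega,y}(0)(x-y)^\alpha/\alpha!$ has average zero over $y$.

Only the Taylor remainder is left in (8). It is at most $C\|\Phi_{\omega,y}\|_{C^\beta}(\operatorname{diam}A_\omega)^\beta$. Dividing by $p(x)$ proves the lemma. ∎

*Proof of Proposition 8.* The first bound follows from Lemma 6(2) and Proposition 5. It implies the second when $s\le m$. Assume now that $s>m$.

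*Step 1: the density of a leaf.* A history $\omega$ of length $j<L$ lists, for each $i<j$, the points $z_{i1},\dots,z_{it}$, the normal $\theta_i$, and the retained side. It determines cells $A_0=\mathbb R^d\supset\dots\supset A_j=:A_\omega$.

Let $\Omega$ consist of the histories in which all $z_{il}\in A_i$, and $A_\omega$ has nonempty interior and diameter at most $\delta$. On histories of each length, let $\lambda$ be the product of Lebesgue measure for the points, the law of the normals, and counting measure for the sides.

Define $\omega+u$ by adding $u$ to all the points. This translates every hyperplane and every cell by $u$. It therefore preserves $\Omega$ and $\lambda$.

With $a_i=Q(A_i)$, the expected counting measure of the regular leaves has $\lambda$-density
$$w(\omega)=(1-\pi(a_j))\prod_{i<j}\Big\{\pi(a_i)\prod_{l\le t}\frac{g(z_{il})}{a_i}\Big\}.$$
Thus $\mathbb Ee_x$ is the integral on the left side of Lemma 7. Put
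$$a_i(u)=Q(A_i+u),\qquad\ell_{il}(u)=\frac{g(z_{il}+u)/g(z_{il})}{a_i(u)/a_i},\qquad\ell_j(u)=\prod_{i<j}\Big\{\pi(a_i(u))\prod_{l\le t}\ell_{il}(u)\Big\}.$$
On $\{x\in A_\omega\}$, the product $\prod_{i,l}g(z_{il})/a_i$ is the density of the unfrozen chain of Section 6.1. Lemma 7 therefore gives
$$|\mathbb Ee_x|\le C\sum_{j<L}\mathbb E\Big[R_j^s\,\big\|\big(1-\pi(a_j(\cdot))\big)\ell_j\big\|_{C^m(B(0,\delta))}\Big],\tag{10}$$
where the expectation on the right refers to that chain.

*Step 2: derivatives of the factors.* Write $a_i(u)=\int_{A_i}g(z+u)\,dz$. By Lemma 10(a) and positivity of $g$, for $|u|\le1$ and $|\alpha|\le m$,
$$a_i(u)\ge ca_i,\qquad|\partial^\alpha a_i(u)|\le Ca_i .$$
By (2) and the chain rule,
$$\|1-\pi(a_j(\cdot))\|_{C^m}\le Ce^{-cNa_j},$$
and the derivatives of $\pi(a_i(\cdot))$ of orders $1,\dots,m$ are at most $C\psi(Na_i)$.

We claim that the derivatives of $\ell_{il}$ of orders $1,\dots,m$ are at most $CR_i\Xi(z_{il})$. If $R_i\ge1$, this follows from the quotient rule.

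If $R_i<1$, then $A_i\subset B(x,1)$. On this ball, the map $z\mapsto g(z+\cdot)/g(z)$ is Lipschitz with values in $C^m(B(0,1))$. The denominator $a_i(\cdot)/a_i$ is the average of this map under $Q(\cdot\mid A_i)$. Hence $\|\ell_{il}-1\|_{C^m}\le CR_i$, which proves the claim.

*Step 3: the product.* We have $\pi\le1$ and $\ell_{il}(0)=1$. By Leibniz's rule, $\|\ell_j\|_{C^m(B(0,\delta))}\le C\Gamma$ for all $j<L$, where
$$\Gamma=\Big(1+\sum_{i\ge0}\psi(Na_i)+\sum_{i\ge0}\sum_{l\le t}R_i\Xi(z_{il})\Big)^m\prod_{i<L}\prod_{l\le t}\big(1+C\delta\,\Xi(z_{il})\big).$$
By Lemma 10(a), every moment of $\Xi(z_{il})$ given $A_i$ is bounded. The first factor of $\Gamma$ therefore has bounded moments, by Lemma 10(c) and (e). By successive conditioning, the $k$th moment of the product is at most $(1+C_k\delta)^{tL}$. This is bounded because $\delta=1/L$.

Finally, (10), (6) and the Cauchy–Schwarz inequality give
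$$|\mathbb Ee_x|\le Ch^s\Big(\mathbb E\sum_j\tau_d(K_j)^{-2s}\psi(Na_j)\Big)^{1/2}\Big(\mathbb E\,\Gamma^2\sum_j\psi(Na_j)\Big)^{1/2}.$$
The first expectation is bounded by Lemma 12, since $2s\le q$. The second is bounded by Lemma 10(e) and the moments of $\Gamma$. ∎

*Proof of Lemma 9.* Condition on the partition, which is independent of the fitting sample, and write $A=A(x)$. Use $\phi$, $\Lambda$ and $G=G(0)$ from the proof of Lemma 6. Let $b^*$ be the coefficient vector of $S_Af^*$, so that $\|b^*\|\le C$. Put $G_i=\phi(X_i)\otimes\phi(X_i)+\Lambda$ and
$$\widehat G=\frac1{n|A|}\sum_{X_i\in A}G_i,\qquad \widehat\eta=\frac1{n|A|}\sum_{X_i\in A}\big(Y_i\phi(X_i)-G_ib^*\big).$$
Then $\mathbb E\widehat G=G$ and $\mathbb E\widehat\eta=0$. Independence gives
$$\mathbb E\|\widehat G-G\|^2+\mathbb E\|\widehat\eta\|^2\le\frac C{n|A|}.$$
Here the rank-one terms are estimated in Hilbert–Schmidt norm, and the scalar coefficient of $\Lambda$ is estimated separately.

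By Chebyshev's inequality, $\widehat G\succeq G/2$ except with probability $C/(n|A|)$. On that event the fitted coefficient vector is $b^*+\widehat G^{-1}\widehat\eta$. For small $\delta_0$, Lemma 6(2) gives $|S_Af^*(x)|\le2M$, so clipping can only reduce the error.

Thus $|\Delta_x|\le C\|\widehat\eta\|$ on that event, and $|\Delta_x|\le4M$ always. This proves the conditional bound. The unconditional bound follows from Proposition 5. ∎

### 6.3 Proofs of the Results of Section 3

*Proof of Theorem 1.* Average (1) over the trees. By Jensen's inequality and Lemma 9, the average of the terms $\Delta_x$ has second moment at most $C(N/n+h^{4m+2})$.

The terms $e_x$ are independent and identically distributed given the pool. Their average therefore has second moment at most
$$(\mathbb Ee_x)^2+\operatorname{Var}\big(\mathbb E[e_x\mid\text{pool}]\big)+\frac{\mathbb Ee_x^2}T .$$
The conditional expectation is a U-statistic of order $NL$ in $n$ independent variables. Its variance is at most $NL/n$ times that of its kernel (Hoeffding, 1948), and hence at most $(NL/n)\,\mathbb Ee_x^2$.

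Since $Lh^{2\min(s,m)}\le C$, Proposition 8 completes the proof. ∎

*Proof of Theorem 2.* Take $Y\in\{-M,M\}$, and abbreviate $\mathcal E=\mathcal E_s(n,N,T)$.

*Step 1: the term $N/n$.* Let $D\ge1$ be a large constant. Consider the two constant functions $f^*=\pm\vartheta$, where $\vartheta^2=c_1D^{-d}N/n$.

Let $\tilde f(x)$ be the forest prediction after replacing by zero every tree whose leaf at $x$ is not regular or has diameter above $Dh$. For constant $f^*$ we have $e_x=0$. Jensen's inequality, Lemma 9, Proposition 5 and the Cauchy–Schwarz inequality give
$$\mathbb E\big(\bar f_T(x)-\tilde f(x)\big)^2\le CD^{-q/2}N/n+Ch^{4m+2}.$$

The statistic $\tilde f(x)$ uses only the responses whose inputs lie in $B(x,Dh)$. Consider the joint law of these responses, all the inputs, and the randomization. Its two versions have Kullback–Leibler divergence at most $Cn(Dh)^d\vartheta^2=Cc_1$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

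Since $(a-\vartheta)^2+(a+\vartheta)^2\ge2\vartheta^2$, the mean squared error of $\tilde f(x)$, averaged over the two signs, is at least $\vartheta^2/2$. As $q>2d$, we can fix $D$ so large that $CD^{-q/2}\le c_1D^{-d}/8$. Integrating over $x\in\mathcal X_0$ gives
$$\mathcal E\ge cN/n-Ch^{4m+2}.\tag{11}$$

*Step 2: the residual of one tree.* Choose a fixed smooth $f^*$ that satisfies Assumption A, is supported in $\mathcal X_0$, and equals $c_2y_1^m$ on a ball $B'\subset\mathcal X_0$.

Let $A$ be a regular leaf meeting $\mathcal X_0$. Write $S_Af^*=P+v$ and $e=e(A,\cdot)$. The normal equation for $v$ is
$$v=-\frac1{\mathrm P_X(A)}\int_Ae(y)\,k_A(y,\cdot)\,d\mathrm P_X(y).$$
Together with Lemma 6(1), it gives
$$\|f^*-P\|_{L_2(A,\mathrm P_X)}\le(1+\kappa_0)\|e\|_{L_2(A,\mathrm P_X)}\tag{12}$$
and
$$-\int_Aef^*\,d\mathrm P_X=\int_Ae^2\,d\mathrm P_X+\mathrm P_X(A)\|v\|_{H_A}^2 .\tag{13}$$

By Proposition 5 and (J1), each point in the concentric half of $B'$ lies, with probability at least $1/2$, in a regular leaf $A\subset B'$ with diameter at most $Ch$ and inradius at least $ch$. Apply (12) on an inscribed ball of such a leaf. Since $y_1^m\notin\mathcal P_r$, scaling gives
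$$\int_Ae^2\,d\mathrm P_X\ge ch^{2m+d}\ge ch^{2m}\mathrm P_X(A).$$
Summing over these leaves and taking expectations yields
$$\int_{\mathcal X_0}\mathbb Ee_x^2\,d\mathrm P_X\ge ch^{2m}.\tag{14}$$

Given the data, the trees are independent and identically distributed. So the mean squared error of the forest is at least $1/T$ times that of one tree. By (1), (14) and Lemma 9,
$$\mathcal E\ge ch^{2m}/T-C\big(N/n+h^{4m+2}\big).\tag{15}$$

*Step 3: the bias of the forest.* Sum (13) over the regular leaves meeting $\mathcal X_0$. Since $f^*$ vanishes outside $\mathcal X_0$, (14) gives
$$-\int_{\mathcal X_0}f^*(x)\,\mathbb Ee_x\,d\mathrm P_X\ge ch^{2m}.$$
By the Cauchy–Schwarz inequality, $\int_{\mathcal X_0}(\mathbb Ee_x)^2\,d\mathrm P_X\ge ch^{4m}$. The bias of the forest is $\mathbb Ee_x+\mathbb E\Delta_x$, so
$$\mathcal E\ge ch^{4m}-C\big(N/n+h^{4m+2}\big).\tag{16}$$

Add (15), (16) and a large multiple of (11). For $N\ge N_0$, the remaining term $Ch^{4m+2}$ is absorbed by $ch^{4m}$. ∎

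*Proof of Corollary 3.* The upper bound in part 1 follows by substitution in Theorem 1. Conversely, by Theorem 2, the minimax rate forces $N\lesssim n^{d/(2s+d)}$, and then $T\gtrsim n^{2(s-m)/(2s+d)}$. Part 2 follows by minimizing the bound of Theorem 2 over $N$.

For part 3, we use Theorem 7.1 of Györfi et al. (2002). For bounded responses and $k$ bounded candidates, selection on $n$ validation points has expected excess risk at most twice that of the best candidate, plus $C(1+\log k)/n$. Apply it to the response $Y\mathbf 1_{\mathcal X_0}(X)$ and the $O(\log n)$ candidates $\bar f_T\mathbf 1_{\mathcal X_0}$. By part 1, one of these candidates attains the minimax rate. ∎

*Proof of Theorem 4.* Call a leaf regular if its diameter is at most $\delta_0$, and use (1). Markov's inequality gives $\mathbb P(\chi=0)\le Ch^{4m}$. The conditional bound of Lemma 9 then gives
$$\mathbb E\Delta_x^2\le C/(nh^d)+Ch^{4m}.$$
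By Lemma 6(2), we have $\mathbb Ee_x^2\le Ch^{2\min(s,m)}$.

For $s>m$, let $\lambda$ be the expected counting measure of the regular cells. It is translation invariant, so Lemma 7 with $w\equiv1$ gives $|\mathbb Ee_x|\le Ch^s$. For $s\le m$, the same bound follows from the second moment.

The terms $e_x$ of different trees are independent, and we conclude as in Theorem 1. ∎

## 7. Conclusion

For the adaptive oblique partitions studied here, averaging doubles the smoothness that a leaf model can exploit, from $r+1$ to $2r+2$, and it does no more. Random directions keep the cells well shaped. Random cut positions make the law of a cell smooth under translations. The normal equations of the leaves then cancel the leading bias terms.

It remains open how small the quota $t$ can be, and whether the doubling survives when the cuts are chosen using the responses.
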